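\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\DET}{\mathrm{DET}}

\begin{document}

\title{The Cost of Deterministic Procurement from an XOR Minded Seller with Independent Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Against a unit demand customer with independent values, deterministic prices earn a constant fraction of the optimal revenue. We show that cost minimizing procurement has no such guarantee. Consider a buyer who faces one strategic seller and known prices in the rest of the market. The seller can supply any one of $k$ disjoint bundles, at independent private costs. The worst case ratio between the expenditures of the best deterministic and the best randomized mechanism is $\Theta(k)$: it lies between $k-1$ and $9k+6$. The lower bound holds for regular costs, and it extends to dominant strategy auctions in which every seller is strategic. With one strategic seller whose bundles are interchangeable and have identically distributed costs, the worst case ratio is $(1+o(1))k/\ln k$.
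\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
A supplier often has one production line that can be set up in several ways. In a combinatorial procurement auction he offers several bundles, of which at most one may be ordered. Gujar and Narahari \cite{GN} call such a supplier \emph{XOR minded}. The buyer has to meet her whole demand. She wants to do so at the least expected expenditure, subject to \emph{incentive compatibility} (IC) and \emph{individual rationality} (IR).

A \emph{deterministic} mechanism tells each seller which bundle to supply as a function of the bids. A \emph{randomized} mechanism may instead give him a lottery, under which the bundle is drawn at random. Deterministic awards are easier to explain and to audit. This paper asks how much the buyer can lose by insisting on them.

\subsection{Contributions and Outline}
Following Myerson \cite{Mye}, Gujar and Narahari \cite{GN} minimize total virtual cost. For single minded sellers, under a regularity assumption, this gives an optimal auction that is deterministic and dominant strategy incentive compatible (DSIC). They propose a deterministic rule of the same form for XOR minded sellers with two disjoint bundles and independent regular costs. They leave sellers with more bundles for future work.

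The closest results on randomization concern selling to a unit demand customer. Thanassoulis \cite{Tha} showed that lotteries can raise revenue. Briest, Chawla, Kleinberg and Weinberg \cite{BCKW} showed that the gain is unbounded for correlated values. For independent values, Chawla, Malec and Sivan \cite{CMS}, building on \cite{CHK}, bounded the gain by a factor of $4$ for any number of items. Jin and Lu \cite{JL} reduced the factor to $3$. Ratios need not survive the passage from selling to buying, as Palazzotto and Cristi \cite{PC} showed for the efficiency of first price auctions. We know of no earlier bound on the gain from lotteries in procurement from an XOR minded seller.

We prove the following for a seller with $k$ bundles and independent costs.
\begin{enumerate}
\item If he is the only strategic seller, some deterministic price list costs at most $9k+6$ times as much as any given IC and IR mechanism. Regularity is not needed (Theorem \ref{thm:upper}).
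\item No factor below $k-1$ is possible, even for regular costs (Theorem \ref{thm:lower}). The same lower bound applies to deterministic DSIC auctions in a market where all the sellers are strategic (Theorem \ref{thm:auction}). Thus no deterministic DSIC extension of the auctions of \cite{GN} to $k$ bundles is within a factor $o(k)$ of optimal.
\item If he is the only strategic seller and his bundles are interchangeable, with identically distributed costs, the worst case factor is $(1+o(1))k/\ln k$. A single price achieves it. Under regularity the factor is still $\Omega(k/\ln^2k)$ (Theorems \ref{thm:iidupper} and \ref{thm:iidlower}).
\end{enumerate}
The revenue bounds above rest on benchmarks built from virtual values. In our problem the minimum virtual cost can be arbitrarily far below the optimal expenditure, already for two bundles (Example \ref{ex:virtual}). Our upper bound therefore takes another route. We choose prices at which all the bundles earn equally, and we use them to trace a chain of incentive constraints through an arbitrary mechanism.

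Section \ref{sec:model} sets up the model. Section \ref{sec:main} proves the first two contributions and Section \ref{sec:iid} the third. Section \ref{sec:conclusion} lists what remains open.

\section{The Model}
\label{sec:model}
A buyer needs one unit of each item in a finite set. A seller can supply at most one of the disjoint bundles $B_1,\dots,B_k$, where $k\ge2$. Our assumptions are these.
\begin{itemize}
\item The bundles are known. The cost $c_j$ of $B_j$ is private to the seller.
\item The costs are independent. The cost $c_j$ has distribution function $F_j$ and density $f_j$ on a bounded interval $[\underline c_j,\bar c_j]\subset[0,\infty)$. The type space $\Theta$ is the product of these intervals.
\item If the seller supplies $B_j$, the buyer obtains the remaining items elsewhere at a known cost $L_j\ge0$. If he supplies nothing, she obtains everything elsewhere at a known cost $v\in(0,\infty)$.
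\item Both parties are risk neutral.
\end{itemize}
Adding $L_j$ both to $c_j$ and to the payment for $B_j$ changes neither the seller's utility nor the buyer's total expenditure. We therefore take $L_j=0$ throughout. The next example shows that this case, with any $v$, arises in a market whose other participants are of the kinds studied in \cite{GN}.

\begin{example}
\label{ex:chain}
The items are $1,\dots,k$, and $B_j=\{j\}$. There are $k-1$ small sellers, and the $i$th supplies either item $i$ or item $i+1$ at no cost. A single minded backup seller supplies all the items for $v$. If the main seller supplies item $j$, the small sellers cover the rest: seller $i$ supplies item $i$ when $i<j$, and item $i+1$ otherwise. If the main seller supplies nothing, the backup is needed.
\end{example}

Table \ref{tab:notation} collects the notation. All mechanisms are measurable, and $s^+=\max(s,0)$.

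\begin{table}[ht]
\centering
\caption{Notation}
\label{tab:notation}
\begin{tabular}{|l|l|}
\hline
$x_j(c)$ & Probability that $B_j$ is ordered when the bid is $c$\\ \hline
$x_0(c)$ & Probability that nothing is ordered, $1-\sum_{j\ge1}x_j(c)$\\ \hline
$t(c)$ & Expected payment to the seller\\ \hline
$U(c)$ & Utility of a truthful seller, $t(c)-\sum_{j\ge1}c_jx_j(c)$\\ \hline
$T(c)$ & Expenditure of the buyer, $t(c)+vx_0(c)$\\ \hline
$H_j(c_j)$ & Virtual cost, $c_j+F_j(c_j)/f_j(c_j)$\\ \hline
$\OPT$ & Infimum of $\E T$ over IC and IR mechanisms\\ \hline
$\DET$ & The same infimum when every $x_j(c)\in\{0,1\}$\\ \hline
\end{tabular}
\end{table}

\subsection{Some Preliminaries}
IR says that $U\ge0$. IC takes the standard form (see Rochet \cite{Roc})
\begin{equation}
U(c')\ge U(c)+\sum_{j=1}^k x_j(c)(c_j-c_j')\qquad\text{for all }c,c'\in\Theta.
\label{eq:ic}
\end{equation}
In particular, $U$ is non-increasing in every coordinate. The expenditure is
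\begin{equation}
T(c)=U(c)+\sum_{j=1}^k c_jx_j(c)+vx_0(c),
\label{eq:T}
\end{equation}
and every term here is non-negative. IR can be made to hold for every outcome of a lottery at no extra cost: pay $U(c)$ plus the reported cost of the bundle drawn. As in \cite{GN}, the costs are \emph{regular} if every $H_j$ is non-decreasing.

A \emph{price list} $p\in[0,\infty)^k$ lets the seller choose a bundle maximizing $p_j-c_j$, or decline if this maximum is negative. Ties have probability zero. Let $\pi_j$ be the probability that he chooses $B_j$, and $\pi_0$ the probability that he declines. The expected expenditure is
\[
C(p)=\sum_{j=1}^kp_j\pi_j+v\pi_0 .
\]
The usual taxation principle gives $\DET=\inf_pC(p)$. Indeed, in a deterministic IC and IR mechanism the payment depends only on the outcome, and the payment for supplying nothing is non-negative. Subtract that payment, if this outcome occurs, from all the payments, and give price zero to bundles that are never ordered. The resulting price list has almost surely the same allocation and costs no more.

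More generally, letting the seller choose from a finite menu of priced lotteries, or decline, defines an IC and IR mechanism. We let him accept when his best utility is zero.

Finally, our problem is that of selling to a unit demand customer with values $v-c_j$, with revenue $v-\E T$. The two problems have the same optimal mechanisms. But a constant factor guarantee on $v-\E T$ says little about $\E T$ when $v$ is much larger than $\OPT$.

\section{Deterministic Procurement with Independent Costs}
\label{sec:main}
We begin with an example, discrete for ease of calculation, that shows why lotteries help.

\begin{example}
Let $k=101$ and $v=10^{30}$. Bundle $B_1$ costs nothing, except for a breakdown of probability $10^{-15}$ in which it costs $v$. The other $100$ bundles serve as fallbacks. Each costs $10^{12}$, except that with probability $10^{-9}$ it is cheaper by $100$.

To cover the breakdown, a good price list must offer at least $10^{12}$ for some fallback. If it offers less than $100$ for $B_1$, the seller abandons $B_1$ whenever that fallback is cheaper than usual, which costs the buyer about $1000$ in expectation. So she spends about $100$ at best.

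Suppose instead that she offers $1.01$ for $B_1$, and $10^{12}$ for a uniformly random fallback. One cheap fallback now makes the second offer worth only $1$ to the seller. He takes it only after a breakdown or when two fallbacks are cheap. The buyer spends less than $1.02$ in expectation.
\end{example}

The lottery dilutes the seller's private information by a factor of about $k$. We now show that, up to a constant, no mechanism can gain more than this.

\subsection{A Necessary Condition for IC and IR}
Inequality (\ref{eq:ic}) forces utility to rise when costs fall. The next lemma gives a second lower bound on the rise, by way of a third type that is cheaper in one coordinate.

\begin{lemma}
\label{lem:three}
Consider an IC and IR mechanism. Let $c,c'\in\Theta$ satisfy $c\ge c'$ coordinatewise and $c_j>0$. Let $z\in\Theta$ be obtained from $c'$ by replacing $c_j'$ with some $b\le c_j'$. Then
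\[
U(c')-U(c)\ \ge\ (c_j-b)\Bigl(x_j(c)-\frac{T(z)}{c_j}\Bigr)^{+}.
\]
\end{lemma}

\begin{proof}
Since $z\le c$ and $c_j'\le c_j$, inequality (\ref{eq:ic}) gives
\begin{align}
U(z)&\ge U(c)+x_j(c)(c_j-b),\label{eq:down}\\
U(c')&\ge U(z)-x_j(z)(c_j-b).\label{eq:up}
\end{align}
By (\ref{eq:T}), (\ref{eq:down}) and IR,
\[
T(z)\ge x_j(c)(c_j-b)+x_j(z)\,b\ge c_j\min\{x_j(c),x_j(z)\}.
\]
If $x_j(c)\le T(z)/c_j$, the lemma only asserts that $U(c')\ge U(c)$, which we know. Otherwise the last display forces $x_j(z)\le T(z)/c_j$, and the lemma follows by adding (\ref{eq:down}) and (\ref{eq:up}).
\end{proof}

\subsection{Allocation and Payment Rules of a Near Optimal Price List}
Each of our prices is a common base $R$ plus a premium. The premiums are chosen so that every bundle earns the same expected premium. Their existence follows from a logarithmic potential, in the manner of Eisenberg and Gale \cite{EG}.

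\begin{lemma}
\label{lem:prices}
For all $R,\beta>0$ there is a price list $p$ with $(p_j-R)\pi_j=\beta$ for $j=1,\dots,k$.
\end{lemma}

\begin{proof}
On $(R,\infty)^k$ define
\[
\Psi(p)=\E\bigl[\max_j(p_j-c_j)^+\bigr]-\beta\sum_j\ln(p_j-R).
\]
The expectation is at least $\frac1k\sum_j(p_j-\bar c_j)$. The function $s\mapsto s/k-\beta\ln(s-R)$ is bounded below and tends to infinity at both ends of $(R,\infty)$. Hence $\Psi$ has a minimizer. The integrand is Lipschitz in $p$ and ties have probability zero, so the expectation has partial derivatives $\pi_j$. The first order conditions are the required equations.
\end{proof}

\begin{theorem}
\label{thm:upper}
For one strategic seller with $k$ bundles and independent costs,
\[
\DET\le(9k+6)\,\OPT .
\]
\end{theorem}

\begin{proof}
Fix an IC and IR mechanism with $A=\E T<\infty$. The symbols $x$, $U$ and $T$ refer to this mechanism. Since $v>0$ and the costs are almost surely positive, (\ref{eq:T}) gives $0\le\E U<A$. Take the price list of Lemma \ref{lem:prices} with
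\[
R=3kA,\qquad \beta=6A,
\]
and write $a_j=p_j-R=\beta/\pi_j$. Then $C(p)\le R+k\beta+v\pi_0$, so it suffices to prove that $v\pi_0\le\beta$. We suppose that
\begin{equation}
v\pi_0>\beta
\label{eq:contra}
\end{equation}
and deduce the contradiction $\E U\ge A$.

\medskip\noindent\emph{Step 1: a monotone family of distributions.}
Let $M(c)=\max_j(p_j-c_j)$. For $r\ge0$ let $S(r)=\Pr(M\le r)$, so that $S(r)\ge\pi_0>0$. Let $\mu_r$ be the law of $c$ given $M\le r$, and write $\E_r$ for expectation under $\mu_r$. By independence, $\mu_r$ is the product of the laws of $c_j$ given $c_j\ge p_j-r$.

For $r\le r'$, coupling the quantiles in each coordinate gives $c\sim\mu_r$ and $c'\sim\mu_{r'}$ with $c\ge c'$. For large $r'$, the law $\mu_{r'}$ is the prior. Hence
\begin{equation}
0\le\E_rU\le\E U\qquad\text{for all }r\ge0.
\label{eq:range}
\end{equation}
We shall also use the fact that $c_j\ge a_j$ under $\mu_r$ whenever $r\le R$.

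\medskip\noindent\emph{Step 2: one level for each bundle.}
Let $\Theta_j$ be the set of types that choose $B_j$ from the price list. Let $A_j=\E[T\,\mathbf 1_{\Theta_j}]$, so that $\sum_jA_j\le A$. For $r\ge0$ put
\[
g_j(r)=f_j(p_j-r)\prod_{i\ne j}\bigl(1-F_i(p_i-r)\bigr),\qquad
T_j(r)=\E_r\,T(p_j-r,c_{-j}),
\]
where $T_j(r)$ is defined only if $g_j(r)>0$. The function $g_j$ is the density of $M$ restricted to $\Theta_j$. By Fubini's theorem,
\[
\int_0^\infty g_j=\pi_j,\qquad\int_0^\infty g_jT_j=A_j .
\]
Choose $m_j$ with $\int_{m_j}^\infty g_j=\pi_j/2$. The $g_j$-weighted mean of $T_j$ over $[m_j,\infty)$ is at most $2A_j/\pi_j$. So some $r_j\ge m_j$ has $g_j(r_j)>0$ and $T_j(r_j)\le2A_j/\pi_j$. With $\epsilon_j=2A_j/\beta$ we have
\begin{equation}
S(r_j)\ge\frac{\pi_j}2,\qquad \frac{T_j(r_j)}{a_j}\le\epsilon_j,\qquad\sum_{j=1}^k\epsilon_j\le\frac13 .
\label{eq:levels}
\end{equation}

\medskip\noindent\emph{Step 3: the gain from moving up to a level.}
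Let $0\le r<R$ and $r_j>r$. Couple $c\sim\mu_r$ and $c'\sim\mu_{r_j}$ so that $c\ge c'$. Apply Lemma \ref{lem:three} with $b=p_j-r_j$. This is allowed because $f_j(b)>0$ and $c_j'\ge b$. Since $c_j-b\ge r_j-r$ and $c_j\ge a_j$, we get
\[
U(c')-U(c)\ge(r_j-r)\Bigl(x_j(c)-\frac{T(b,c'_{-j})}{a_j}\Bigr).
\]
Taking expectations and using (\ref{eq:levels}),
\begin{equation}
\E_{r_j}U-\E_rU\ge(r_j-r)\,(\E_rx_j-\epsilon_j).
\label{eq:step}
\end{equation}

\medskip\noindent\emph{Step 4: a useful level always exists.}
Let $0\le r<R$ and $J=\{j\ge1:r_j>r\}$. If $j\ge1$ is not in $J$, then $S(r)\ge\pi_j/2$, and so $c_j\ge a_j\ge\beta/(2S(r))$ under $\mu_r$. By (\ref{eq:contra}), also $v>\beta/\pi_0\ge\beta/(2S(r))$. Thus every outcome outside $J$, including the empty one, costs at least $\beta/(2S(r))$. By (\ref{eq:T}),
\[
\frac{A}{S(r)}\ge\E_rT\ge\frac{\beta}{2S(r)}\Bigl(1-\sum_{j\in J}\E_rx_j\Bigr).
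\]
Hence $\sum_{j\in J}\E_rx_j\ge2/3$. By (\ref{eq:levels}), some $j\in J$ has $\E_rx_j-\epsilon_j\ge1/(3k)$. For this $j$, inequality (\ref{eq:step}) gives
\begin{equation}
\E_{r_j}U-\E_rU\ge\frac{r_j-r}{3k}.
\label{eq:slope}
\end{equation}

\medskip\noindent\emph{Step 5: the chain.}
Start at $r=0$. While $r<R$, replace $r$ by the level $r_j>r$ found in Step 4. There are only $k$ levels, so the process stops at some $r^*\ge R$. Summing (\ref{eq:slope}) along the way and using (\ref{eq:range}),
\[
\E U\ge\E_{r^*}U-\E_0U\ge\frac{R}{3k}=A .
\]
This is the required contradiction.
\end{proof}

\subsection{Lower Bound under Regularity Assumption}
The linear loss is unavoidable even for truncated exponential densities.

\begin{theorem}
\label{thm:lower}
For every $k\ge2$ and $\varepsilon>0$ there is an instance with independent regular costs, having log-concave densities on a common interval, in which
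\[
\DET\ge(k-1-\varepsilon)\,\OPT .
\]
\end{theorem}

\begin{proof}
Fix $k$ and let $h\to\infty$. Let $Z_1,\dots,Z_k$ be independent standard exponential variables, conditioned on $Z_1\le(k-1)h$ and on $Z_j\le h$ for $j\ge2$. Each $Z_j$ is stochastically smaller than a standard exponential. Put
\[
c_1=\frac{Z_1}{k-1},\qquad c_j=h-Z_j\quad(j\ge2).
\]
All the densities are log-concave on $[0,h]$. The virtual costs
\[
H_1(s)=s+\frac{e^{(k-1)s}-1}{k-1},\qquad H_j(s)=s+1-e^{-s}\quad(j\ge2)
\]
are increasing. Take any $v$ with $v\Pr(\min_jc_j>h-1)\ge h$.

\medskip\noindent\emph{A menu with two entries.}
Let $y=\ln h+k\ln\ln h$. Offer $y/(k-1)$ for $B_1$, and offer $h$ for the uniform lottery over $B_2,\dots,B_k$. The two utilities are
\[
\frac{y-Z_1}{k-1}\qquad\text{and}\qquad\frac{Z_2+\dots+Z_k}{k-1}\ge0 .
\]
So the seller never declines, and he takes the lottery only if $Z_1+\dots+Z_k\ge y$. For $y\ge1$ this has probability at most $e^{-y}\sum_{i<k}y^i/i!\le e^{1-y}y^{k-1}$. Therefore
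\begin{equation}
\OPT\le\frac{y}{k-1}+\frac{e\,y^{k-1}}{(\ln h)^k}=(1+o(1))\frac{\ln h}{k-1}.
\label{eq:menu}
\end{equation}

\medskip\noindent\emph{Price lists.}
Let $\ell=\ln h-\ln(2\ln h)$. For large $h$, every price list falls under one of three cases.
\begin{enumerate}
\item $p_1\ge\ell-1$. The expenditure is at least the seller's utility, so $C(p)\ge p_1-\E c_1\ge\ell-2$.
\item Every price is below $h-1$. Then $C(p)\ge h$ by the choice of $v$.
\item $p_1<\ell-1$, and $p_j\ge h-1$ for some $j\ge2$. If $Z_j>\ell$, then $B_j$ gives utility above $\ell-1$, so the seller chooses some $B_i$ with $i\ge2$. He is paid at least $c_i$, which is at least $h/2$ unless one of $Z_2,\dots,Z_k$ exceeds $h/2$. Since $\Pr(Z_j>\ell)\ge e^{-\ell}-e^{-h}$,
\[
C(p)\ge\frac h2\bigl(e^{-\ell}-ke^{-h/2}\bigr)=\ln h-o(1).
\]
\end{enumerate}
Hence $\DET\ge(1-o(1))\ln h$. Together with (\ref{eq:menu}), this proves the theorem.
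\end{proof}

\subsection{The Case when All the Sellers are Strategic}
The lower bound does not depend on the other sellers' costs being known. Call a randomized auction DSIC if, for all bids of the others, truthful bidding maximizes each seller's expected utility over the auction's coins. Auctions must always procure every item.

\begin{theorem}
\label{thm:auction}
For every $k\ge2$ and $\varepsilon>0$ there is a market with $k$ items and $k+1$ strategic sellers, all of whose costs are independent and regular, with the following properties. One seller is XOR minded over $k$ disjoint bundles, and each of the others has at most two. Every deterministic, DSIC and interim IR auction costs at least $k-1-\varepsilon$ times as much as a certain randomized, DSIC and ex post IR auction.
\end{theorem}

\begin{proof}
Use the market of Example \ref{ex:chain}, with the main seller and $v$ taken from Theorem \ref{thm:lower}. Let each cost of a small seller be uniform on $[0,1/k]$, and let the backup's cost be uniform on $[v,v+1]$.

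The randomized auction runs the two-entry menu for the main seller, paying him his reported cost plus $U(c)$. It assigns the remaining items to the small sellers and pays them $1/k$ each, whatever they bid. This is DSIC and ex post IR. Its cost exceeds the bound (\ref{eq:menu}) by at most $1$.

Now take a deterministic, DSIC and interim IR auction, and fix the bids $w$ of the other sellers. The main seller faces a deterministic IC mechanism. His least utility $\rho(w)$ is attained at the type $(h,\dots,h)$. Subtracting $\rho(w)$ from his payments makes this mechanism IR, so
\[
\E_c\bigl[t(c,w)+vx_0(c,w)\bigr]\ge\DET+\rho(w).
\]
Interim IR gives $\E\rho(w)\ge0$. It also ensures that the other sellers are paid at least their costs in expectation. These costs total at least $v$ whenever the main seller supplies nothing. The auction therefore costs at least $\DET\ge(1-o(1))\ln h$. Let $h\to\infty$.
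\end{proof}

By averaging, the same bound holds for every probability distribution over deterministic, DSIC and interim IR auctions. We do not claim it for deterministic auctions that are only Bayesian IC, since these can use the rivals' bids as coins.

\section{The Gap when Costs are Identically Distributed}
\label{sec:iid}
We return to one strategic seller. The construction of Theorem \ref{thm:lower} has a bundle that is known in advance to be the cheap one. We now remove this asymmetry. The bundles are \emph{interchangeable}, meaning that all the $L_j$ are equal, and the costs are independent with a common distribution. After the normalization of Section \ref{sec:model}, call this distribution $F$. In the worst case, symmetry saves only a logarithmic factor.

\subsection{A Single Price}
Define
\[
\gamma_k=\min_{0\le s\le1}\bigl(s+(1-s)^k\bigr)
=1-\Bigl(1-\frac1k\Bigr)k^{-1/(k-1)}=(1+o(1))\frac{\ln k}{k}.
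\]

\begin{theorem}
\label{thm:iidupper}
For one strategic seller with $k$ interchangeable bundles and i.i.d.\ costs, some price list with all prices equal costs at most $(1+1/\gamma_k)\,\OPT$.
\end{theorem}

\begin{proof}
Let $G=1-F$. By continuity there is $P\in[0,v]$ with
\begin{equation}
\int_0^PF=(v-P)\,G(P)^k .
\label{eq:balance}
\end{equation}
Call the common value $\lambda$. We have $G(P)>0$, since otherwise the left side would be positive and the right side zero. Offering $P$ for every bundle costs exactly $P+\lambda$.

Fix an IC and IR mechanism. Draw $c$ from the prior conditioned on $\min_jc_j>P$, and let $X=\E\sum_{j\ge1}x_j(c)$. Draw $d$ independently from the prior. Put $c_j'=d_j$ if $d_j\le P$, and $c_j'=c_j$ otherwise. Then $c'$ has the prior law and $c_j-c_j'\ge(P-d_j)^+$. By (\ref{eq:ic}), IR and the independence of $c$ and $d$,
\[
\E U(c')\ge\sum_{j=1}^k\E x_j(c)\;\E(P-d_j)^+=X\lambda .
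\]
Next, every type $z$ satisfies
\[
\sum_{j=1}^kz_jx_j(z)+vx_0(z)\ge\min(P,z_1,\dots,z_k)+(v-P)x_0(z).
\]
Under the prior, the right side has expectation at least $\int_0^PG^k+(1-X)\lambda$. Adding the two bounds in (\ref{eq:T}) and taking the infimum over mechanisms,
\begin{equation}
\OPT\ge\lambda+\int_0^PG^k=\int_0^P\bigl(F+(1-F)^k\bigr)\ge\gamma_kP .
\label{eq:iid}
\end{equation}
Thus $\lambda\le\OPT$ and $P\le\OPT/\gamma_k$.
\end{proof}

Inequality (\ref{eq:iid}) also shows that the virtual cost program proposed in \cite[Section 4.2.2]{GN} does not in general give the optimal expenditure.

\begin{example}
\label{ex:virtual}
Let $k=2$, and let each cost be a standard exponential conditioned to lie in $[0,v]$. The virtual cost $H(s)=s+e^s-1$ is increasing. The value of the program is
\[
\E\min\{v,H(c_1),H(c_2)\}\le\E\min(c_1,c_2)+2\int_0^vF(1-F)=\E\max(c_1,c_2)\le2 .
\]
As $v\to\infty$, the solution of (\ref{eq:balance}) tends to infinity, because for bounded $P$ the left side is bounded and the right side is not. By (\ref{eq:iid}), $\OPT\to\infty$.
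\end{example}

\subsection{Lower Bounds with and without Regularity}
\begin{theorem}
\label{thm:iidlower}
As $k\to\infty$, there are instances with one strategic seller, $k$ interchangeable bundles and i.i.d.\ costs in which
\[
\frac{\DET}{\OPT}\ge(1-o(1))\frac{k}{\ln k}.
\]
There are also such instances with regular costs in which $\DET/\OPT\ge(\frac12-o(1))\,k/\ln^2k$.
\end{theorem}

\begin{proof}
For large $k$ set
\[
\alpha=\frac{\ln k}k,\quad m=\Bigl\lceil\frac{k}{\sqrt{\ln k}}\Bigr\rceil,\quad n=k-m,\quad
\delta=k^{-3},\quad\eta=8^{-k},\quad v=\Bigl(\frac2\eta\Bigr)^m .
\]
Both of our distributions will satisfy
\begin{equation}
\begin{aligned}
\Pr(c_j\le\delta)&\ge\alpha, &\qquad \Pr(c_j\ge1-2\alpha)&\ge1/2,\\
\Pr(c_j\ge v)&\ge\eta/2, &\qquad \Pr(c_j>1)&\le\eta .
\end{aligned}
\label{eq:shape}
\end{equation}
We first draw two consequences of (\ref{eq:shape}).

\medskip\noindent\emph{Every price list costs at least $1-o(1)$.}
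Let $J=\{j:p_j\ge1-2\alpha\}$. Suppose that $|J|\ge m$. With probability at least $1-e^{-\alpha m}=1-o(1)$, some $j\in J$ has $c_j\le\delta$. The seller's utility, and hence the expenditure, is then at least $1-2\alpha-\delta$.

Suppose instead that $|J|<m$. With probability at least $(\eta/2)^{m-1}2^{-k}\ge1/v$, every cost in $J$ is at least $v$ and every other cost is at least $1-2\alpha$. The seller then declines or is paid at least $v$. So $C(p)\ge1$.

\medskip\noindent\emph{Lotteries make the outside purchase negligible.}
Suppose that a menu offers $1$ for the uniform lottery over any $n$ bundles of the seller's choice. He declines only if more than $m$ costs exceed $1$. The expected outside expenditure is therefore at most
\begin{equation}
v\,2^k\eta^{m+1}=2^{m+k}\eta\le2^{-k}.
\label{eq:outside}
\end{equation}

\medskip\noindent\emph{The first distribution.}
Each cost is drawn from a mixture. With probability $\alpha$ it is \emph{low}, uniform on $[0,\delta]$. With probability $\eta$ it is \emph{exceptional}, uniform on $[0,2v]$. Otherwise it is uniform on $[1-\delta,1]$. This satisfies (\ref{eq:shape}).

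For every set of $s$ bundles, $1\le s\le n$, offer $(s+1)/(n+1)$ for the uniform lottery over that set. Let $N$ be the number of low draws. Suppose that no draw is exceptional and $1\le N<n$. The set of low bundles gives utility at least $(N+1)/(n+1)-\delta$. A set of size $s>N$ gives at most
\[
\frac{s+1}{n+1}-\frac{s-N}{s}+\delta
\le\frac{N+1}{n+1}-\frac1{n(n+1)}+\delta .
\]
This is smaller, because $2\delta<1/(n(n+1))$. So the payment is at most $(N+1)/(n+1)$. The same bound is trivial if $N\ge n$.

In the remaining cases, which have probability at most $(1-\alpha)^k+k\eta\le1/k+k\eta$, the payment is at most $1$. Using $\E N=\ln k$ and (\ref{eq:outside}),
\[
\OPT\le\frac{\ln k+1}{n+1}+\frac1k+k\eta+2^{-k}=(1+o(1))\frac{\ln k}{k}.
\]
This proves the first claim.

\medskip\noindent\emph{The regular distribution.}
Let $c_j=\kappa(u_j)$, where the $u_j$ are independent and uniform on $(0,1]$, and
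\[
\kappa(u)=\delta u+\Bigl(1-\frac\alpha u\Bigr)^++\frac{2v}{\eta}(u-1+\eta)^+ .
\]
The function $\kappa$ is continuous, strictly increasing and piecewise smooth. The virtual cost at $\kappa(u)$ is the derivative of
\[
u\kappa(u)=\delta u^2+(u-\alpha)^++\frac{2v}\eta\,u\,(u-1+\eta)^+ ,
\]
taken from the right at the two kinks. This function is convex, so the costs are regular. Evaluating $\kappa$ at $\alpha$, $1/2$, $1-\eta/2$ and $1-\eta$ verifies (\ref{eq:shape}).

Offer $1$ for the uniform lottery over any $n$ bundles, and $\delta+2(\ln^2k)/n$ for any single bundle. Let $D_j=(1-c_j)^+$ and $D=\sum_jD_j$. Every lottery gives utility at most $D/n$. Since $D_j\le\min(1,\alpha/u_j)$,
\[
\E D\le k\alpha\bigl(1+\ln(1/\alpha)\bigr)\le\ln^2k .
\]
The $D_j$ are independent and lie in $[0,1]$, so the Chernoff bound gives $\Pr(D\ge2\ln^2k)\le e^{-(\ln^2k)/3}$. If $D<2\ln^2k$ and some cost is at most $\delta$, the seller strictly prefers a single bundle. With (\ref{eq:outside}), we obtain
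\[
\OPT\le\delta+\frac{2\ln^2k}{n}+\frac1k+e^{-(\ln^2k)/3}+2^{-k}=(2+o(1))\frac{\ln^2k}{k}.
\]
This proves the second claim.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For an XOR minded seller with $k$ bundles and independent costs, we have established the following.
\begin{itemize}
\item When he is the only strategic seller, determinism costs a factor $\Theta(k)$ in the worst case, with or without regularity.
\item The lower bound $k-1$ persists for DSIC auctions in which all the sellers are strategic.
\item For one strategic seller with interchangeable bundles and i.i.d.\ costs, the worst case factor is $(1+o(1))k/\ln k$.
\end{itemize}
Three questions remain. We have not found the exact factor between $k-1$ and $9k+6$, and for $k=2$ the lower bound is trivial. For regular i.i.d.\ costs, our bounds differ by a factor of order $\ln k$. Finally, our upper bounds treat one strategic seller, and we do not know whether a bound in terms of $k$ alone relates deterministic and randomized DSIC auctions with several.

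\end{document}
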